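# Minimax exponents in the forecasting of deterministic dynamical systems without expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown $C^1$ map $\phi$ of the cube $[0,1]^d$ is observed without noise along one orbit, and each new state has to be forecast from the previous ones. The loss is the median, or any other fixed quantile, of the first $n$ errors. If $\|\mathrm d\phi\|_\infty\le L$ with $L>1$, the minimax risk has order $n^{-1/d}$ and the nearest neighbor estimator attains it, as it does for the uniform risk of Berlinet and Biau [1]. We show that this optimality fails at $L=1$, and we determine by how much. In the Euclidean norm, the nearest neighbor risk is then $n^{-1/(\lfloor d/2\rfloor+1)+o(1)}$, whereas the minimax risk is $n^{-\alpha_d+o(1)}$, with $\alpha_1=2$, $\alpha_2=5/4$ and $\alpha_d=1/2+1/\lceil d/2\rceil$ for $d\ge3$. An example shows that this rate cannot be guaranteed at a prescribed time.

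***Index Terms*** — Deterministic dynamical system, nonexpansive map, nearest neighbor estimator, minimax bound, recurrence.

***AMS Classification***: 62G05, 62M20, 37B20, 47H09.

## 1 Introduction

Estimating a noiseless dynamical system from one trajectory is an interpolation problem in which the design is produced by the unknown function itself. The model is

$$X_1=x_1\in K^d,\qquad X_{i+1}=\phi(X_i),\quad i\ge1,\tag{1.1}$$

where $\phi$ maps $K^d=[0,1]^d$ into itself. Guerre and Maës [9] for $d=1$, and Berlinet and Biau [1] for all $d$, proved that the nearest neighbor estimator is locally rate-optimal in a uniform norm weighted by the spacings of the orbit.

The lower bound of [1] assumes, among other things, that the orbit is dense and that $\phi$ expands near some point. It is proportional to $1/\|\mathrm d\phi^{-1}\|_\infty-1$, where $\phi^{-1}$ is a local inverse. It is also observed in [1], by Brouwer's theorem, that no orbit is dense when $\|\mathrm d\phi\|_\infty\le1$. The theory therefore stops at Lipschitz constant one. We ask whether the optimality of the nearest neighbor estimator stops there too, and how far its rate can then be improved.

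Without a dense orbit one cannot recover $\phi$ on the whole cube. We therefore measure the error at the latest observation, where the estimate of $\phi$ is a forecast of the next state. Our loss is a fixed quantile of the first $n$ forecast errors. The worst-case risks over $\{\|\mathrm d\phi\|_\infty\le L\}$ turn out to be $n^{-a+o(1)}$, with the following exponents $a$.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | any $d\ge3$ |
|---|---|---|---|---|---|---|---|
| $L>1$, minimax and nearest neighbor | 1 | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 | $1/d$ |
| $L=1$, nearest neighbor | 1 | 1/2 | 1/2 | 1/3 | 1/3 | 1/4 | $1/(\lfloor d/2\rfloor+1)$ |
| $L=1$, minimax | 2 | 5/4 | 1 | 1 | 5/6 | 5/6 | $1/2+1/\lceil d/2\rceil$ |

The last line is the main result. Any fixed amount of expansion makes the problem as hard as interpolation from an arbitrary design. Without expansion, the optimal exponent exceeds $1/2$ in every dimension.

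The upper bound in the first line is the packing argument of Kulkarni and Posner [11]. For nonexpansive systems, the closest published work that we know is that of Dogariu, Brahmbhatt and Hazan [5]. They allow partial observations, and bound the cumulative squared error by a polynomial in $\log n$ and in the logarithm of a system-dependent condition number. Such a bound yields typical errors of order $n^{-1/2}$, up to logarithms. For fully observed systems our rates are polynomially faster, uniform over the class, and matched by lower bounds. Popovich [14] compares nearest neighbor forecasts with linear observers under a detectability assumption. Finally, a nonexpansive map acts isometrically on its limit sets (Edelstein [7], Dafermos and Slemrod [4]). This explains the appearance of $d/2$, but gives no bound in finite time.

Section 2 contains elementary facts on orbits. Section 3 states the results and describes the estimator, and Section 4 gives an example. The remaining proofs are in Section 5.

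## 2 Nonexpansive orbits

### 2.1 Notations

Norms are Euclidean. We write $\mathcal C_L$ for the set of $C^1$ maps $\phi:K^d\to K^d$ with $\|\mathrm d\phi\|_\infty\le L$, and we put $\mathbf e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. The letters $c,C$ denote positive constants which may change from line to line. Unless otherwise stated they depend only on $d$. The integer $n$ is always large.

If $\phi\in\mathcal C_1$, then for each lag $q\ge1$,

$$\Delta_i(q):=\|X_i-X_{i-q}\|^2-\|X_{i+1}-X_{i+1-q}\|^2\ge0,\qquad \sum_{i\ge s}\Delta_i(q)\le\|X_s-X_{s-q}\|^2.\tag{2.1}$$

Our upper bounds for $\mathcal C_1$ use no other property of $\phi$.

### 2.2 Prescribed orbits and spirals

**Lemma 2.1** *Let $L'<L$, and let $y_1,\dots,y_{n+1}\in[1/4,3/4]^d$ satisfy $\|y_{j+1}-y_{l+1}\|\le L'\|y_j-y_l\|$ for all $j,l\le n$. Then these points begin an orbit of a $C^\infty$ map in $\mathcal C_L$.*

**Proof of Lemma 2.1**

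By Kirszbraun's theorem [10], the map $y_j\mapsto y_{j+1}$ extends to an $L'$-Lipschitz map of $\mathbb R^d$. Compose it with the projection onto $[1/4,3/4]^d$ and mollify at scale $\sigma$. The Lipschitz constant does not increase, and the values change by $O(\sigma)$. Restore the values at the $y_j$ by adding multiples of fixed smooth bumps with disjoint supports. The correction tends to zero in $C^1$ norm with $\sigma$. ■

We apply this lemma to configurations that are bounded independently of $n$. A fixed similarity, which we shall not mention again, moves them into $[1/4,3/4]^d$.

For each $k\ge1$ there is a badly approximable vector $\omega\in\mathbb R^k$ (Cassels [2]), that is, one for which

$$\sum_{m=1}^k|\mathbf e(q\omega_m)-1|^2\ge c\,q^{-2/k},\qquad q\ge1.\tag{2.2}$$

Put $\lambda=\exp(-1/n)$, and define the *$k$-spiral* by $p_j=\lambda^j(\mathbf e(j\omega_m))_{m\le k}\in\mathbb C^k$. The $0$-spiral is $p_j=\lambda^j\in\mathbb R$. We have $|\lambda^q\mathbf e(\theta)-1|^2=(1-\lambda^q)^2+\lambda^q|\mathbf e(\theta)-1|^2$ and $q/n+q^{-1/k}\ge n^{-1/(k+1)}$. Hence, for all $k\ge0$ and distinct $j,l\le n+1$,

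$$\|p_{j+1}-p_{l+1}\|=\lambda\|p_j-p_l\|,\qquad\|p_j-p_l\|\ge c\,n^{-1/(k+1)}.\tag{2.3}$$

## 3 Nonparametric forecasting of a dynamical system

### 3.1 Risk along the orbit

A *forecaster* is a family of deterministic rules $\hat X_{i+1}=\hat X_{i+1}(X_1,\dots,X_i)$, $1\le i\le n$, which may depend on $n$. Any estimator of $\phi$, evaluated at $X_i$, gives such a rule. The errors are $E_i=\|\hat X_{i+1}-X_{i+1}\|$.

Fix $\tau\in(0,1)$, and let $Q_n$ be the $\lceil\tau n\rceil$-th smallest of $E_1,\dots,E_n$. The minimax risk is

$$\mathcal R_n(L)=\inf_{\hat X}\ \sup_{\phi\in\mathcal C_L,\ x_1\in K^d}Q_n.$$

The nearest neighbor estimator forecasts $X_{j+1}$, where $X_j$ is a point closest to $X_i$ among $X_1,\dots,X_{i-1}$. For $i=1$ it forecasts $X_1$. We denote its errors by $\tilde E_i$, and the supremum of its loss $Q_n$ over $\mathcal C_L\times K^d$ by $\tilde{\mathcal R}_n(L)$. Clearly

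$$\tilde E_i\le L\min_{j<i}\|X_i-X_j\|,\qquad i\ge2.\tag{3.1}$$

For $L<1$ these errors decrease geometrically, so only $L\ge1$ is of interest.

### 3.2 Optimal rates

Set

$$\alpha_1=2,\qquad\alpha_2=\frac54,\qquad\alpha_d=\frac12+\frac1{\lceil d/2\rceil}\quad(d\ge3),\qquad\beta_d=\frac1{\lfloor d/2\rfloor+1}.$$

**Theorem 3.1** *Let $d\ge1$.*

(a) *For all large $n$ and every forecaster, there are a $C^\infty$ map $\phi\in\mathcal C_1$ and an initial state such that $E_i\ge c\,n^{-\alpha_d}$ for every $i\le n$.*

(b) *For every $\epsilon>0$ there are forecasters such that*

$$\sup_{\phi\in\mathcal C_1,\ x_1\in K^d}\#\{i\le n:\ E_i>n^{-\alpha_d+\epsilon}\}=o(n).$$

*Consequently $\mathcal R_n(1)=n^{-\alpha_d+o(1)}$ for every fixed $\tau\in(0,1)$.*

**Theorem 3.2** *Both $\tilde{\mathcal R}_n(1)$ and the supremum of $\tilde E_n$ over $\mathcal C_1\times K^d$ equal $n^{-\beta_d+o(1)}$.*

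Since $\alpha_d-\beta_d\ge1/2$, the nearest neighbor estimator loses at least a factor $n^{1/2-o(1)}$ in every dimension. This loss disappears as soon as expansion is allowed.

**Proposition 3.1** *For each $L>1$ there are constants $c,C>0$, depending on $d,L,\tau$, such that for large $n$,*

$$c\,n^{-1/d}\le\mathcal R_n(L)\le\tilde{\mathcal R}_n(L)\le C\,n^{-1/d}.$$

Part (a) of Theorem 3.1 also bounds cumulative losses from below. For instance, the worst-case value of $E_1+\dots+E_n$ grows polynomially when $d\ge5$. Part (b) concerns quantiles only, and we do not claim a matching bound for the mean error. Its proof uses compactness and gives no explicit form for the term $o(n)$.

### 3.3 An estimator with the optimal exponent

Fix a small $\epsilon>0$, and put

$$\ell=\lceil\log n\rceil,\qquad B=\lfloor n/\ell^{d+5}\rfloor,\qquad N=\lfloor B/\ell^4\rfloor,\qquad J=\ell^2,\qquad\delta=n^{-\alpha_d+2\epsilon}.$$

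A *block* is a set of times $\{s+1,\dots,s+B\}$, where $s<n$ is a multiple of $B$. We combine two families of rules. A rule that is undefined at time $i$ forecasts $X_i$.

**Affine rules.** There is one rule for each lag $1\le q\le N$. At time $i$ it chooses $w\in\mathbb R^J$ minimizing $\|X_i-\sum_jw_jX_{i-jq}\|$ subject to $\sum_jw_j=1$ and $\|w\|\le2$. It forecasts $\sum_jw_jX_{i+1-jq}$. This is a variant of the local linear method of Farmer and Sidorowich [8].

**Distance rules.** Let $(\sigma_1,\dots,\sigma_4)=(1,-1,-1,1)$. There is one rule for each array of lags $q_{mj}\in\{1,\dots,n\}$, $m\le d$, $j\le4$. It forecasts the solution $y$ of

$$\sum_{j=1}^4\sigma_j\|y-X_{i+1-q_{mj}}\|^2=\sum_{j=1}^4\sigma_j\|X_i-X_{i-q_{mj}}\|^2,\qquad m=1,\dots,d.\tag{3.2}$$

Since $\sum_j\sigma_j=0$, this system is linear in $y$. Its rows are $-2D_m(i+1)$, where

$$D_m(i)=\sum_{j=1}^4\sigma_jX_{i-q_{mj}}.$$

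**Aggregation.** We use the weighted majority method of Littlestone and Warmuth [12]. At the start of each block all rules receive weight one. The forecast is the coordinatewise weighted median of their forecasts. After each observation, every rule whose error exceeds $\delta$ has its weight halved.

## 4 An example

The exceptional times in Theorem 3.1(b) cannot be removed. Let $k=\lceil d/2\rceil-1$, and consider the screw motion

$$S(z,t)=\big((\mathbf e(\omega_m)z_m)_{m\le k},\ t+1/n\big)$$

of $\mathbb C^k\times\mathbb R\subset\mathbb R^d$. Put $y_j=S^j(1,\dots,1,0)$. By (2.2), the linear form $u(z,t)=t+\operatorname{Re}\sum_mz_m\mathbf e(-n\omega_m)$ satisfies

$$u(y_n)-u(y_{n-q})=\frac qn+\frac12\sum_m|\mathbf e(q\omega_m)-1|^2\ge c\,n^{-2/(k+2)},\qquad1\le q<n.$$

Thus $y_n$ is at distance at least $c\,n^{-2/(k+2)}$ from the convex hull of its predecessors. This remains true for the orbit of $S'=(1-n^{-4})S$, whose first $n$ points differ from the $y_j$ by $O(n^{-3})$.

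Let $P$ be the projection onto the convex hull of the first $n-1$ points of that orbit. The strict contractions $S'$ and $S'\circ P$ generate the same first $n$ states, and their next states are at least $c\,n^{-2/(k+2)}$ apart. By Lemma 2.1, every forecaster therefore satisfies

$$\sup_{\phi\in\mathcal C_1,\ x_1\in K^d}E_n\ge c\,n^{-2/(\lceil d/2\rceil+1)}.$$

This is polynomially larger than $n^{-\alpha_d}$ in every dimension.

## 5 Proofs of the results

### 5.1 Proof of Theorem 3.1(a)

It suffices to construct points $y_j(\pm1)$, $j\le n+1$, with two properties. First, $\|y_j(1)-y_j(-1)\|\ge c\,n^{-\alpha_d}$. Second, for every choice of signs $\xi_j$, the sequence $y_j=y_j(\xi_j)$ satisfies the assumption of Lemma 2.1 with $L'<1$. Indeed, given a forecaster, we can choose the signs successively so that each new point is the farther of the two candidates from its forecast.

**The case $d\ge3$.** Take the $k$-spiral with $k=\lceil d/2\rceil-1$, so that $2k+1\le d$. Let $h=c\,n^{-1/(k+1)}$ be the separation in (2.3), and put

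$$y_j(\xi)=(p_j,a\xi),\qquad4a^2=\lambda(1-\lambda)h^2.$$

For $j\ne l$,

$$\|y_{j+1}-y_{l+1}\|^2\le\lambda^2\|p_j-p_l\|^2+4a^2\le\lambda\|p_j-p_l\|^2\le\lambda\|y_j-y_l\|^2.$$

Moreover $a$ has order $n^{-1/2}h$, which is the order of $n^{-\alpha_d}$. As in Nash's embedding construction [13], the square root appears because a normal displacement changes lengths only at second order.

In the remaining cases we perturb a sequence whose distances contract by exactly $\lambda$ at each step. It is enough that every distance change by a factor in $[1-\frac1{4n},1+\frac1{4n}]$, because $\lambda(4n+1)/(4n-1)<1$.

**The case $d=1$.** Take $y_j(\xi)=\lambda^j+a\xi$ with $a=c\,n^{-2}$ and $c$ small, and use (2.3).

**The case $d=2$.** Put $z=-1/n+\sqrt{-1}\,n^{-3/4}$ and $\nu=\sqrt{-1}\,z/|z|$, and let

$$y_j(\xi)=\exp(jz)(1+a\xi\nu)\in\mathbb C.$$

The perturbation multiplies the distance between the points of indices $j$ and $j+q$ by $|1+\zeta|$, where

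$$\zeta=a\nu\xi_{j+q}+\frac{a\nu(\xi_{j+q}-\xi_j)}{\exp(qz)-1}.$$

If $|qz|\le1$, then $1/(\exp(qz)-1)=1/(qz)+O(1)$, and $\nu/z$ is purely imaginary. Hence $|1+\zeta|=1+O(a+a^2n^{3/2})$. If $|qz|>1$, then $|\exp(qz)-1|\ge1-\lambda^q\ge c\,n^{-1/4}$, so $\zeta=O(an^{1/4})$. In both cases $a=c\,n^{-5/4}$ is admissible for small $c$. ■

### 5.2 Proof of Theorem 3.1(b)

Throughout, $(X_i)$ is an orbit of a map in $\mathcal C_1$. We show that in most blocks one of the rules of Section 3.3 is accurate at most times.

For $M\in\{N,n^3\}$, add a clock to the state by setting

$$Z_i=(X_i,i/M)\in\mathbb R^{d+1},\qquad\rho_i^M(q)=\|Z_i-Z_{i-q}\|,\quad0\le q<i.$$

By (2.1), $\rho_i^M(q)$ is nonincreasing in $i$. Call the block starting after $s$ *steady* if $s\ge3B$ and, for both values of $M$,

$$\rho^M_{s+2B}(q)\ge(1-10/\ell)\,\rho^M_{s-B}(q),\qquad1\le q\le B.\tag{5.1}$$

**Lemma 5.1** *All but $O(\ell^{d+4})$ blocks are steady. The other blocks therefore contain $o(n)$ times.*

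**Proof of Lemma 5.1**

Fix $M$, and let $b_i(r)=\#\{0\le q<i:\rho_i(q)\le r\}$. This count is nondecreasing in $i$. It also satisfies

$$b_i(r)\le(Cr/r')^{d+1}\,b_i(r'),\qquad0<r'\le r.\tag{5.2}$$

To see this, cover the ball of center $Z_i$ and radius $r$ by at most $(Cr/r')^{d+1}$ sets of diameter at most $r'$. If $Z_{i'}$ is the latest of $Z_1,\dots,Z_i$ in one of these sets, that set contains at most $b_{i'}(r')\le b_i(r')$ of the points.

Suppose that (5.1) fails for $q$. Write $u=s-B$, $t=s+2B$ and $r=\rho_u(q)$. Choose $r'$ of the form $\exp(m/\ell)$, $m\in\mathbb Z$, between $(1-9/\ell)r$ and $(1-2/\ell)r$. If $p<u$ and $\rho_u(p)\le r/\ell$, then

$$\rho_t(p+q)\le\rho_t(q)+\rho_{t-q}(p)\le r'.$$

On the other hand, either $p+q\ge u$, or

$$\rho_u(p+q)\ge\rho_{u-p}(q)-\rho_u(p)\ge(1-1/\ell)r>r'.$$

Thus $p+q$ is counted by $b_t(r')$ and not by $b_u(r')$. With (5.2), this gives

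$$b_t(r')\ge b_u(r')+b_u(r/\ell)\ge(1+c\,\ell^{-d-1})\,b_u(r').$$

The counts lie between $1$ and $2n$, and the intervals $[u,t]$ have bounded overlap. Each value of $r'$ therefore serves for $O(\ell^{d+2})$ blocks. Since $n^{-3}\le r\le n$, there are $O(\ell^2)$ possible values of $r'$. ■

The next two lemmas give conditions under which a rule is accurate in the block $\{s+1,\dots,s+B\}$.

**Lemma 5.2** *Suppose that $\|X_s-X_{s-q}\|\le h$, where $1\le q\le N$ and $h\ge n^{-2}$. Then the affine rule with lag $q$ has error at most $\ell^5h/\sqrt B$ at all but $o(B)$ times of the block.*

**Proof of Lemma 5.2**

Discard the first $Jq$ times. Cut each residue class modulo $q$ into runs of $J$ consecutive terms, and discard the incomplete runs. At most $2Jq=o(B)$ times are lost.

We use the determinant argument of online regression (see [3], Chapter 11). Let $v_1,\dots,v_J$ be the vectors $(X_i,1)$ of one run, and let $\Gamma_j=n^{-10}I+\sum_{m<j}v_mv_m^{\top}$. Then

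$$\prod_{j\le J}(1+v_j^{\top}\Gamma_j^{-1}v_j)=\frac{\det\Gamma_{J+1}}{\det\Gamma_1}\le n^{C}.$$

So $v_j^{\top}\Gamma_j^{-1}v_j\le1$ for all but $O(\ell)=o(J)$ indices $j$. For such an index, the numbers $w_m=v_m^{\top}\Gamma_j^{-1}v_j$, $m<j$, satisfy

$$\sum_mw_m^2+n^{10}\Big\|v_j-\sum_mw_mv_m\Big\|^2=v_j^{\top}\Gamma_j^{-1}v_j\le1.$$

Their sum is $1+O(n^{-5})$, and dividing by it gives admissible weights. Hence the minimum defining the affine rule is $O(n^{-5})$ outside a set of $o(B)$ times.

At any other time $i$, let $w$ be the minimizer and put $w_0=-1$. For coefficients of sum zero,

$$\Big\|\sum_jw_jx_j\Big\|^2=-\sum_{j<m}w_jw_m\|x_j-x_m\|^2.$$

Apply this to $x_j=X_{i-jq}$ and to $x_j=X_{i+1-jq}$, and subtract. The squared forecast error is at most

$$O(n^{-10})+4\sum_{0\le j<m\le J}\Delta_{i-jq}\big((m-j)q\big).$$

All distances involved are at most $Jh$. By (2.1), the sum over these times $i$ is $O(J^4h^2)=O(\ell^8h^2)$. Markov's inequality completes the proof. ■

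**Lemma 5.3** *Let $\Lambda$ be fixed. Consider a distance rule and numbers $0<R_1,\dots,R_d\le R$ such that $\|X_s-X_{s-q_{mj}}\|\le\Lambda R_m$ for all $m,j$. Suppose that, at all but $o(B)$ times $i$ of the block, the matrix with rows $D_m(i)/R_m$ has an inverse of norm at most $\Lambda$. Then the rule has error at most $\ell R/B$ at all but $o(B)$ times of the block.*

**Proof of Lemma 5.3**

Comparing the left side of (3.2) with its value at $X_{i+1}$ gives

$$2|\langle y-X_{i+1},D_m(i+1)\rangle|\le\sum_j\Delta_i(q_{mj}).$$

Divide by $R_m$, invert the matrix, and sum over the times $i$ for which $i+1$ is not exceptional. By (2.1), the errors at these times add up to at most $2d\Lambda^3R$. Apply Markov's inequality. ■

The central step shows that an orbit without close returns must turn in every direction of space, so that a distance rule applies.

**Proposition 5.1** *Let $\kappa\ge d/2$ be an integer and let $\epsilon>0$. Suppose that, for infinitely many $n$, we are given an orbit and a steady block such that*

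$$\rho_s^N(q)>n^{-1/\kappa+\epsilon},\qquad1\le q\le B.\tag{5.3}$$

*Then $d=2\kappa$. Moreover, along a subsequence, some distance rule satisfies the assumptions of Lemma 5.3 with $\Lambda$ and $R$ independent of $n$.*

**Proof of Proposition 5.1**

We rescale along an ultrafilter, as van den Dries and Wilkie [6] do for groups. Fix a free ultrafilter on the given values of $n$. Limits and the symbols $O,o$ are taken along it. An estimate valid for every sequence of choices is then uniform, as one sees by taking the worst choice for each $n$.

Take $M=N$, and write $\rho(q)=\rho_s^N(|q|)$. In this proof a *lag* is a sequence of integers $q=O(N)$, of either sign. Recall that $N=o(B)$. We have $|q|/N\le\rho(q)=O(1)$. By steadiness,

$$\|Z_{j+p}-Z_{j+q}\|=(1+o(1))\,\rho(p-q)\tag{5.4}$$

for all lags $p,q$, uniformly in $j\in[s-B/2,s+3B/2]$. In particular, $\rho$ is subadditive up to a factor $1+o(1)$.

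A *scale* is a positive sequence $R=O(1)$. The lags with $\rho(q)=O(R)$ form a group $G_R$. On this group define

$$F(q)=\lim\frac{Z_{s+q}-Z_s}{R}\in\mathbb R^{d+1},$$

and let $V$ be the span of $F(G_R)$. By (5.4), the map $F(p)\mapsto F(p+q)$ preserves distances. It extends uniquely to an affine isometry of $V$, so that

$$F(p+q)=F(q)+U_qF(p),\tag{5.5}$$

where $q\mapsto U_q$ is a homomorphism into the orthogonal group of $V$.

Let $W_R$ be the span of the second differences

$$F(p+q)-F(p)-F(q)=(U_q-I)F(p).$$

It is the orthogonal complement in $V$ of the vectors fixed by all $U_q$. Call $R$ *curved* if $W_R\ne\{0\}$. Two scales are *equivalent* if their ratio has a finite nonzero limit. They then have the same $G_R$, $U_q$ and $W_R$. Of two inequivalent scales, one is negligible with respect to the other.

**Step 1. Different scales use orthogonal directions.** Take finitely many inequivalent curved scales, and let $d'$ be the sum of the dimensions of their spaces $W_R$. For each of them, choose pairs $(a,b)$ in $G_R$ whose second differences form a basis of $W_R$. Let $t_R\in G_R$ be twice the sum of $|a|+|b|$ over these pairs. To each pair attach the four positive lags

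$$t_R-a-b,\qquad t_R-a,\qquad t_R-b,\qquad t_R.$$

This defines vectors $D_m(i)$, $m\le d'$, each with an associated scale $R_m$. The clock coordinate cancels in a second difference, so $D_m(i)$ can be computed from $Z$ or from $X$.

For a given scale $R$, the limits of the vectors $D_m(s)/R$ are the images of the chosen basis under $U_{-t_R}$. Inner products are determined by distances. By (5.4), the Gram matrix of the corresponding $D_m(i)/R$ therefore tends to a positive definite matrix, uniformly over the block.

Now let $R=o(R')$, $a,b\in G_R$ and $p\in G_{R'}$. The function

$$g(j)=\langle Z_{j+p}-Z_j,\ Z_{j+b}-Z_j\rangle$$

is a linear combination of three squared distances. Each is monotone in $j$ and of size $O(R'^2)$. Hence $g$ has total variation $O(R'^2)$ on $[s-B/2,s+3B/2]$. Since $|a|=O(NR)$, the average of $|g(j+a)-g(j)|$ over $j=i-t_R$, with $i$ in the block, is

$$O(R'^2\,NR/B)=o(RR').$$

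Also, by (5.4),

$$g(j+a)-g(j)=\langle Z_{j+p}-Z_j,\ Z_{j+a+b}-Z_{j+a}-Z_{j+b}+Z_j\rangle+O(R^2).$$

Each $D_{m'}(i)$ of scale $R'$ is a signed sum of four vectors $Z_{j+p}-Z_j$ with $p\in G_{R'}$. Therefore $|\langle D_m(i),D_{m'}(i)\rangle|/(R_mR_{m'})$ has average $o(1)$ whenever the two scales differ.

It follows that, outside $o(B)$ times, the full Gram matrix of the $D_m(i)/R_m$ tends uniformly to a positive definite block diagonal matrix. These vectors lie in $\mathbb R^d$, so $d'\le d$. In particular there are at most $d$ classes of curved scales. From now on our list contains one representative of each class.

If $d'\ge2\kappa$, then $d'=d=2\kappa$, and the lags above give the required distance rule. We now assume $d'\le2\kappa-1$ and contradict (5.3).

**Step 2. At most $\kappa-1$ frequencies control the rotations.** Fix a curved scale $R$ in the list. The $U_q$ commute, so the complexification of $W_R$ has an orthonormal basis of common eigenvectors. The eigenvalues are nontrivial characters $\chi$ of $G_R$. Nonreal characters come in conjugate pairs. Choose one from each pair. Over all curved scales, at most $\lfloor d'/2\rfloor\le\kappa-1$ characters are chosen.

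Let $v$ be one of the eigenvectors, with character $\chi$, and put $f(q)=\langle F(q),v\rangle$. Equation (5.5) gives $f(p+q)=f(q)+\chi(q)f(p)$. By symmetry,

$$(\chi(q)-1)f(p)=(\chi(p)-1)f(q).$$

As $\chi$ is nontrivial and $F(G_R)$ spans $V$, we obtain $f=z(\chi-1)$ for some $z\ne0$. This has two consequences. The projection of $F(G_R)$ onto $W_R$ is bounded, and

$$\chi(q)=\lim\chi_n(q),\qquad\text{where }\ \chi_n(q)=1+\frac{\langle Z_{s+q}-Z_s,v\rangle}{zR}.$$

We claim that, for any constants $H,\eta>0$, there is a real sequence $\theta$ such that

$$|\chi(q)-\lim\mathbf e(q\theta)|\le\eta\qquad\text{whenever }q\in G_R,\ \|F(q)\|\le H.\tag{5.6}$$

The proof is the fourth-moment argument of additive combinatorics (see Tao and Vu [15]). Let $T>H$ be a constant. Put $\mathcal A(r)=\{q\in\mathbb Z:|q|\le B,\ \rho(q)\le r\}$ and $A=\#\mathcal A(2TR)$. For bounded $r$, the clock ensures that $\#\mathcal A(r)=2b_s(r)-1$. Thus (5.2) gives $\#\mathcal A(TR/4)\ge cA$, with $c$ independent of $T$. Define

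$$\psi(q)=\chi_n(q)\Big(1-\frac{\rho(q)}{TR}\Big)_+\quad(|q|\le B),\qquad\psi(q)=0\quad(|q|>B).$$

For $q\in\mathcal A(TR/4)$, the products $\chi_n(p)\chi_n(q-p)$ occurring in the convolution $(\psi*\psi)(q)$ all equal $\chi_n(q)+o(1)$, and $|\chi_n(q)|=1+o(1)$. Their weights are nonnegative, and are at least $1/3$ for $p\in\mathcal A(TR/4)$. Hence $|(\psi*\psi)(q)|\ge cA$. With $\hat\psi(\theta)=\sum_p\psi(p)\mathbf e(-p\theta)$, Parseval's identity gives

$$\int_0^1|\hat\psi|^4\ge cA^3,\qquad\int_0^1|\hat\psi|^2\le2A.$$

So $|\hat\psi(\theta)|\ge cA$ for some $\theta$.

If $\|F(q)\|\le H$, then $|\psi(p+q)-\chi(q)\psi(p)|\le H/T+o(1)$, and this difference vanishes for $p\notin\mathcal A(2TR)$. Multiplying by $\mathbf e(-p\theta)$ and summing over $p$ yields

$$|\mathbf e(q\theta)-\chi(q)|\,|\hat\psi(\theta)|\le(H/T+o(1))A.$$

Taking $T$ large proves (5.6).

**Step 3. A close return.** Fix a small $\eta>0$. Choose $H$ such that, for each curved scale in the list, the projection of $F(G_R)$ onto $W_R$ is bounded by $\eta H$. Let $\theta_1,\dots,\theta_k$, with $k\le\kappa-1$, be the frequencies given by (5.6) for the chosen characters. Call a nonzero lag $q$ *resonant* if $\mathbf e(q\theta_j)\to1$ for all $j$. We claim that

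$$q\text{ resonant and }\lim\frac{\rho(2q)}{\rho(q)}>0\quad\Longrightarrow\quad\lim\frac{\rho(4q)}{\rho(2q)}\ge2-2\eta.\tag{5.7}$$

Work at the scale $\rho(q)$, or at its representative if it is curved. Then $F(2q)\ne0$ and

$$F(4q)-2F(2q)=(U_{2q}-I)F(2q).$$

It suffices to bound the norm of the right side by $2\eta\|F(2q)\|$. It is zero if the scale is not curved. Otherwise it is at most $2\eta H$, which is enough when $\|F(2q)\|>H$. When $\|F(2q)\|\le H$, every nonreal character satisfies $|\chi(2q)-1|\le\eta$ by (5.6), and every real character satisfies $\chi(2q)=\chi(q)^2=1$. Then $\|U_{2q}-I\|\le\eta$. This proves (5.7).

Let $t=N^{-1/\kappa}$. By the pigeonhole principle, there is an integer $q$ with $1\le q\le(2/t)^{\kappa-1}\le2^\kappa tN$ such that each $q\theta_j$ is within $t$ of an integer. Put $m=\lfloor\log_2(1/(t\ell))\rfloor$. For any sequence of integers $0\le j\le m$, the sequence $2^jq$ is a resonant lag. Write $u_j=\rho(2^jq)$.

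If $u_{j+1}=o(u_j)$, then the scale $u_j$ is curved, because at that scale $F(2^{j+1}q)=0\ne2F(2^jq)$. This cannot happen for all $j=0,\dots,d$, since it would give $d+1$ inequivalent curved scales. Hence $\lim u_{j_0+1}/u_{j_0}>0$ for some $j_0\le d$.

We deduce that, for all $n$ in a set of the ultrafilter,

$$u_{j+1}\ge(2-3\eta)\,u_j,\qquad j_0<j\le m.$$

Otherwise, let $j=j(n)$ be the first index at which this fails. Then $\lim u_j/u_{j-1}>0$, and (5.7) applied to $2^{j-1}q$ gives a contradiction.

Since $u_{m+1}=O(1)$, we conclude that $u_{j_0+1}=O((2-3\eta)^{-m})$. Finally $2^m=n^{1/\kappa-o(1)}$. For $\eta$ small enough, this contradicts (5.3). ■

We now combine these results.

**Proposition 5.2** *Uniformly over orbits and steady blocks, some rule has error at most $\delta$ at all but $o(B)$ times of the block.*

**Proof of Proposition 5.2**

It suffices to prove the assertion along a subsequence of any given sequence of orbits and steady blocks. Put $h=n^{1/2-\alpha_d+\epsilon}$, and note that $\ell^5h/\sqrt B\le\delta$. By Lemma 5.2 we may assume that

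$$\|X_s-X_{s-q}\|>h,\qquad1\le q\le N.\tag{5.8}$$

**The case $d\ge3$.** Here $h=n^{-1/\kappa+\epsilon}<1$ with $\kappa=\lceil d/2\rceil$. Since $\rho_s^N(q)>1$ for $q>N$, condition (5.3) holds. Proposition 5.1 and Lemma 5.3 give a rule with error $O(\ell/B)$ at all but $o(B)$ times. This is at most $\delta$, because $\alpha_d\le1$.

**The case $d\le2$.** By (5.8) and (2.1), the points $X_{s-N},\dots,X_s$ are more than $h$ apart. Put $R=h\sqrt n<1$. By the pigeonhole principle, some subset of these points has diameter at most $R$ and cardinality at least

$$cNR^d=n^{(d-1)/2+d\epsilon-o(1)}.\tag{5.9}$$

Let $H$ be a large constant. Call a subset *$r$-thick* if it has diameter at most $r$ and, after removal of its latest point, it still contains the vertices of a $d$-simplex with all altitudes at least $r/H$.

A subset of diameter at most $r$ that is not $r$-thick splits into at most $CH^{d-1}$ subsets of diameter at most $r/H$. This is clear for $d=1$. For $d=2$, remove the latest point and take a diametral pair of the others. The smallest altitude of a triangle is the one on its longest side, so the remaining points lie in a rectangle of sides $r$ and $2r/H$.

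Suppose that no subset is $r$-thick for any $r\in[h,R]$. After $m=\lceil\log(R/h)/\log H\rceil$ successive splittings, only singletons remain. The cardinality in (5.9) is then at most

$$(CH^{d-1})^m=O\big(n^{(d-1)/2+\epsilon/2}\big),$$

provided $H$ is large in terms of $\epsilon$. This is a contradiction.

Hence there is an $r$-thick subset with $h\le r\le R$. Let $X_j$ be its latest point, and let $X_{j-q_0},\dots,X_{j-q_d}$ be the vertices of the simplex, with $1\le q_m\le N$. By (2.1), $\|X_s-X_{s-q_m}\|\le r$.

Use (5.1) with $M=n^3$, for which the clock contributes $o(h)$. It shows that the edge lengths of the simplex $X_{i-q_0},\dots,X_{i-q_d}$ change only by a factor $1+o(1)$ as $i$ runs from $j$ to $s+B$. The lags $(q_m,q_0,q_0,q_0)$ give $D_m(i)=X_{i-q_m}-X_{i-q_0}$. They therefore satisfy the assumptions of Lemma 5.3 with $R_m=r$ and with $\Lambda$ depending only on $H$. The resulting error is at most $\ell R/B\le\delta$. ■

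It remains to examine the aggregation. If the weighted median has error greater than $\sqrt d\,\delta$, then one of its coordinates has error greater than $\delta$. Rules carrying at least half of the total weight then have error greater than $\delta$, and the total weight is multiplied by at most $3/4$.

Suppose that this happens $m'$ times in a block, and that some rule has error greater than $\delta$ only $m$ times in that block. There are at most $2n^{4d}$ rules, so

$$2^{-m}\le2n^{4d}(3/4)^{m'},\qquad\text{whence}\qquad m'\le3m+O(\ell).$$

By Proposition 5.2, $m'=o(B)$ uniformly over steady blocks. By Lemma 5.1, all but $o(n)$ of the errors are therefore at most $\sqrt d\,n^{-\alpha_d+2\epsilon}$. Since $\epsilon$ is arbitrarily small, Theorem 3.1(b) follows. ■

### 5.3 Proof of Theorem 3.2

By Lemma 2.1, the $\lfloor d/2\rfloor$-spiral begins an orbit of a map in $\mathcal C_1$. The nearest neighbor forecast is always an earlier state. By (2.3), $\tilde E_i\ge c\,n^{-\beta_d}$ for every $i\le n$. This proves both lower bounds.

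For the upper bounds, take $\kappa=\lfloor d/2\rfloor+1$, so that $2\kappa>d$. By Proposition 5.1, for large $n$, condition (5.3) fails in every steady block of every orbit. Steady blocks exist by Lemma 5.1. Hence there are $s<n$ and $q\ge1$ such that

$$\|X_n-X_{n-q}\|\le\|X_s-X_{s-q}\|\le n^{-\beta_d+\epsilon}.$$

By (3.1), $\tilde E_n\le n^{-\beta_d+\epsilon}$ uniformly. Applying this bound to the last $\lceil\tau n\rceil$ times gives the bound on $\tilde{\mathcal R}_n(1)$. ■

### 5.4 Proof of Proposition 3.1

Let $r\le1$. The observations at distance greater than $r$ from all their predecessors form an $r$-separated set, so there are at most $Cr^{-d}$ of them. Taking $r$ to be a large multiple of $n^{-1/d}$ and using (3.1) gives the upper bound.

For the lower bound, recall that the torus $\mathbb T^{d-1}$ embeds as a hypersurface of $\mathbb R^d$. A tubular neighborhood gives a smooth embedding $\Psi$ of $\mathbb T^{d-1}\times[-1,3]$ into $(1/4,3/4)^d$. Let $\omega$ satisfy (2.2) with $k=d-1$; for $d=1$ the torus is a point and $\omega$ is omitted. For a fixed integer $m$, put

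$$p_j=\Psi(j\omega/m,\ j/n),\qquad j\le n+1.$$

The map $\Psi$ is bi-Lipschitz, and $|\mathbf e(\theta)-1|\le m|\mathbf e(\theta/m)-1|$. By (2.2), these points are $c\,n^{-1/d}$-separated, with $c$ depending on $m$.

Multiply the constant vector field $(\omega/m,1/n)$ by a fixed smooth function of the last coordinate, equal to one on $[0,2]$ and supported in $(-1,3)$. Transport it by $\Psi$ and extend it by zero. The resulting field has Lipschitz constant $O(1/m+1/n)$. Its time-one map sends $p_j$ to $p_{j+1}$, and is $L^{1/2}$-Lipschitz once $m$ and $n$ are large in terms of $L$.

Finally, let $y_j(\xi)=p_j+a\xi v$, where $v$ is a unit vector and $a$ is a small multiple of $n^{-1/d}$. All distances change by a factor between $L^{-1/8}$ and $L^{1/8}$. Lemma 2.1 therefore applies with $L'=L^{3/4}$ to every sequence of signs. Choosing the signs as in Section 5.1 gives $E_i\ge a$ for every $i\le n$. ■
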